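# ESTIMATING THE SHAPE OF A TIME-VARYING REGRESSION UNDER AN IRREGULAR POSITIVE GAIN

Claude

*Autonomous unpublished manuscript*

## Summary

Observations follow the model $Y_n=t_n(X_n)R(X_n)+Z_n$. The inputs are i.i.d. with a density, and the noise is i.i.d., independent of them, with zero mean and finite variance. Further, $t_n/c_n\to1$ uniformly for unknown gains $c_n\ge1$. No relation between successive gains is assumed. One estimate, built from orthogonal series, converges almost surely to $R(x)/R(z)$ whenever $\sum\log^{-2}(e+c_n)=\infty$. This holds at regular points, for instance where $R$ and the density are continuous and nonzero. If also $c_n\to\infty$ and almost every input is a regular point, the regression function is tracked with relative error vanishing in probability. If the series converges for a sequence $\{b_n\}$, neither task is possible for all gains $c_n=b_n^{1+o(1)}$.

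For $t_n\equiv c_n$, a Hölder density and a Hölder $R$ bounded away from zero, the partial sums of the series replace the sample size in the minimax rate. This is proved when the noise law is known and has enough moments, or when $c_n\ge n^{1/4}$.

*Key words and phrases:* Nonstationary regression, orthogonal series, incidental parameters, strong consistency, minimax rate, Hardy's inequality.

## 1. Introduction

Consider observations $(X_1,Y_1),(X_2,Y_2),\dots$ generated by

$$Y_n=R_n(X_n)+Z_n,\qquad R_n(x)=t_n(x)R(x).\tag{1}$$

The inputs $X_n$ are i.i.d. in $\mathbb R^d$ with density $f$. The errors $Z_n$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2<\infty$. The Borel functions $R$ and $t_n$ are nonrandom and unknown, and $t_n$ is asymptotically equal to a number $c_n$, called the gain. By the shape of the regression we mean the ratios $R(x)/R(z)$.

Greblicki, Rutkowska and Rutkowski [9] showed that $R_n$ can be tracked even when the gain tends to infinity. Their concluding theorems require the increments of $t_n$ to vanish at a power rate, and $c_n=O(n^q)$ with $q<1/2$. We ask what can be learned when successive gains are unrelated, so that every observation brings its own unknown parameter. Put

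$$L(u)=\log(e+|u|),\qquad J_n=\sum_{i=1}^nL^{-2}(c_i).\tag{2}$$

For gains $c_n\ge1$, the answer is governed by the condition

$$J_n\to\infty.\tag{3}$$

Under (3) we recover the shape at regular points without knowing $f$, the noise law, or any upper bound on the gains. The gains may be as large as $\exp\sqrt{n\log n}$ throughout. They may also be arbitrarily large outside an unknown, arbitrarily sparse infinite set of times on which they stay bounded. Condition (3) is necessary within each growth class $c_n=b_n^{1+o(1)}$. Since $c_n$ enters only one noisy observation, our tracking result concerns relative error, whereas [9] concerns absolute error.

Later work on time-varying regression includes Rutkowski [16], Duda, Jaworski and Rutkowski [5], Vogt [20] and, for the product form, Chen, Smetanina and Wu [2]. It relies on regularity in time. Without such regularity, (1) is a problem with incidental parameters in the sense of Neyman and Scott [15]. The closest work known to us is that of Goldenshluger and Polyak [7] and Granichin [8], who use random inputs to estimate a linear regression under nonrandom additive disturbances. See also Krishnamurthy, Wu and Syrgkanis [14] for bounded disturbances, and Ghosh, Deb, Karmakar and Sen [6] for rank estimates when the nuisance sequence has a regular empirical distribution.

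If $\sigma=0$, taking logarithms makes the gain an additive disturbance. Linear averaging then gives the variance bound $n^{-2}\sum_{i\le n}L^2(c_i)$, which is at least $1/J_n$ and can be ruined by a few large gains. We average instead a function behaving like $\phi(a)=1/a$ at $a=\log Y$. Heuristically, an observation contributes $|\phi'(a)|$ to the signal and $\phi^2(a)$ to the variance, and these are equal for every $a$. This identity underlies Hardy's inequality [10], and a similar Riccati equation occurs in Huber [12]. Estimation by aligning two samples goes back to Hodges and Lehmann [11].

Section 2 defines the estimate. Sufficiency of (3) is proved in Section 3 and necessity in Section 4. Rates are given in Section 5. Section 6 contains examples, including two which show that the gains must keep their sign and stay away from zero.

## 2. Preliminaries and assumptions

Our standing assumption is

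$$c_n\ge1,\qquad \varepsilon_n=\sup_x|t_n(x)/c_n-1|\to0.\tag{4}$$

For $c_n\ge1$, this is weaker than the condition $\sup_x|t_n(x)-c_n|\to0$ of [9]. Any unknown positive lower bound on the gains can be reduced to 1 by rescaling $R$.

The letter $K$ stands for positive constants which may change from line to line. They never depend on $n$, on the level $k$ introduced below, or on the gains. We write $u\asymp v$ if $u/K\le v\le Ku$.

Let $A_k(x)$ be the half-open dyadic cube of side $2^{-k}$ containing $x$. Put $\omega(r)=|r-1|+\log^2r$ for $r>0$ and $\omega(r)=\infty$ otherwise, with $\infty\cdot0=0$. We call $x$ *regular* if $f(x)>0$, $R(x)\ne0$ and

$$\eta_k(x)=2^{kd}\int_{A_k(x)}\big\{|f(y)-f(x)|+\omega(R(y)/R(x))f(y)\big\}\,dy\to0.\tag{5}$$

A Lebesgue point of $f$ with $f(x)>0$ is regular if $R$ is continuous and nonzero there. Continuity is not essential. If $R>0$ and $E\{R(X_1)+\log^2R(X_1)\}<\infty$, then $X_1$ is almost surely a regular point, by Lebesgue's differentiation theorem applied to $f$, $Rf$, $f\log R$ and $f\log^2R$.

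Fix an integer $\ell\ge0$. On every dyadic cube of side $2^{-k}$, take the normalized tensor products of Legendre polynomials of degree at most $\ell$. Together they form an orthonormal system $\{g_{kj}\}_j$. Its kernel $Q_k(x,y)=\sum_jg_{kj}(x)g_{kj}(y)$ satisfies

$$|Q_k(x,y)|\le K2^{kd}\,1\{y\in A_k(x)\},\qquad \int Q_k(x,y)P(y)\,dy=P(x)\tag{6}$$

for polynomials $P$ of degree at most $\ell$. The Haar case $\ell=0$ suffices until Section 5. For a bounded function $\chi$, write $Q_i=Q_k(x,X_i)$ and

$$\hat f_{nk}(x)=\frac1n\sum_{i=1}^nQ_i,\qquad \hat m_{nk}(x;\chi)=\frac{\sum_{i=1}^nQ_i\chi(Y_i)}{\sum_{i=1}^nQ_i}.\tag{7}$$

Let $\zeta_i=Q_i[\pi/2-\chi(Y_i)]$. If $\hat f_{nk}(x)\neq0$, direct expansion gives, for arbitrary numbers $\mu_i$,

$$\begin{aligned}\hat f_{nk}(x)\Big[\sum_{i=1}^n\mu_i-n\hat m_{nk}(x;\chi)\Big]={}&\sum_{i=1}^nE\{Q_i[\mu_i-\chi(Y_i)]\}+\sum_{i=1}^n(\zeta_i-E\zeta_i)\\&-\big(\hat f_{nk}(x)-E\hat f_{nk}(x)\big)\sum_{i=1}^n(\pi/2-\mu_i).\end{aligned}\tag{8}$$

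We shall transform the responses by the odd increasing function

$$\psi(u)=\arctan(\operatorname{arsinh}u).\tag{9}$$

Put $\psi_\lambda(u)=\psi(\lambda u)$, $\varphi=\pi/2-\psi$ and $s(v)=v\psi'(v)$. The derivative $\psi'(u)=(1+u^2)^{-1/2}(1+\operatorname{arsinh}^2u)^{-1}$ decreases in $|u|$, and for each $j\ge1$,

$$\psi'(u)\asymp(1+|u|)^{-1}L^{-2}(u),\qquad |\psi^{(j)}(u)|\le K(1+|u|)^{-j}L^{-2}(u).\tag{10}$$

Consequently

$$s(v)\asymp\min(v,1)L^{-2}(v),\qquad \varphi(v)\asymp 1/L(v)\qquad(v>0),\tag{11}$$

$$(1+|u|)\psi'(u)\le K/L(u)\le K\varphi(u)\qquad(u\in\mathbb R).\tag{12}$$

For $v,r>0$ we also have

$$|L(vr)-L(v)|\le|\log r|,\qquad L(v)\le(1+|\log r|)L(vr).\tag{13}$$

The level $k$ is chosen from the data. Fix $\alpha>0$ and a reference point $z$, and let

$$U_{nk}=\sum_{i=1}^n1\{X_i\in A_k(z)\}L^{-2}(Y_i),\qquad \hat k_n=\max\{k\ge1:U_{nk}\ge2^{\alpha k}\},\tag{14}$$

with $\hat k_n=0$ if the set is empty. With $k=\hat k_n$, define $\hat\rho_n(x,z)$ as the smallest solution $\rho$ of

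$$\hat m_{nk}(z;\psi_{\rho/k^2})=\hat m_{nk}(x;\psi_{1/k^2}),\qquad 1/k\le|\rho|\le k.\tag{15}$$

If the equation is undefined or has no solution, put $\hat\rho_n=0$. The factor $k^{-2}$ removes, in the limit, the bias caused by the unknown noise law. The regression function itself is estimated by

$$\hat R_n(x)=Y_n\,\hat\rho_{n-1}(x,X_n).\tag{16}$$

Two known facts will be needed.

**LEMMA A** (Doob [4]). *For independent $\xi_i$ with zero means,*

$$E\max_{n\le N}\Big(\sum_{i\le n}\xi_i\Big)^2\le4\sum_{i\le N}E\xi_i^2 .$$

*If they are also identically distributed, their averages $\bar\xi_n$ form a reversed martingale, and $E\sup_{n\ge m}\bar\xi_n^{\,2}\le4E\xi_1^2/m$.*

**LEMMA B** (see Tsybakov [19], Section 2.4). *If $p_i,q_i$ are probability densities, the total variation distance between their products is at most $\{\sum_i\int(\sqrt{p_i}-\sqrt{q_i})^2\}^{1/2}$.*

## 3. Almost sure convergence

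Four lemmas precede the main theorem. In the first two, the constants are absolute.

**LEMMA 1.** *Let $v,r>0$, $E\xi=0$ and $E\xi^2=\tau^2<\infty$. Then*

$$|E\psi(vr+\xi)-\psi(v)|\le K\omega(r)s(v)+K\tau^2(1+vr)^{-2},\tag{17}$$

$$E\varphi^2(vr+\xi)\le K(1+\tau^2)L^{-2}(vr),\tag{18}$$

$$(1+vr)^{-2}\le L^{-2}(vr)\le2(1+\omega(r))L^{-2}(v).\tag{19}$$

PROOF. We first show that $|\psi(vr)-\psi(v)|\le K\omega(r)s(v)$. For $r\ge1$ this follows from concavity. For $r<1$ and $v\le1$ it follows from $\psi'\le1$ and (11). For $r<1<v$, put $t=\log(1/r)$. By (10) and (13),

$$\psi(v)-\psi(vr)\le K\Big[\frac1{L(vr)}-\frac1{L(v)}\Big]\le\frac{Kt(1+t)}{L^2(v)},$$

and it remains to use (11) and $t\le1-r+t^2/2$.

Next, for $u\ge0$ and real $y$,

$$|\psi(u+y)-\psi(u)-y\psi'(u)|\le Ky^2(1+u)^{-2}.$$

For $|y|\le(1+u)/2$ this is Taylor's formula with (10). Otherwise the left side is at most $\pi+K|y|/(1+u)$, which gives the same bound. Taking $u=vr$ and $y=\xi$ proves (17).

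Inequality (18) is trivial if $u=vr\le1$. If $u>1$, its left side is at most $\varphi^2(u/2)+4\pi^2\tau^2/u^2$, and (11) applies. Finally, (19) follows from $L(u)\le1+u$ and (13). ∎

**LEMMA 2.** (i) *Let $\zeta_i(\theta)$ be independent, continuously differentiable random functions on a compact interval $I$, bounded together with their derivatives. If $E\zeta_i^2(\theta)+E\zeta_i'(\theta)^2\le w_i$ on $I$, then*

$$E\max_{n\le N}\sup_{\theta\in I}\Big[\sum_{i\le n}\big(\zeta_i(\theta)-E\zeta_i(\theta)\big)\Big]^2\le4(1+|I|)^2\sum_{i\le N}w_i .$$

(ii) *If the $\xi_i$ are i.i.d. with mean zero and variance $\tau^2$, and $h_i\ge0$ are numbers, then*

$$E\max_{n\le N}\Big(\bar\xi_n\sum_{i\le n}h_i\Big)^2\le K\tau^2\sum_{i\le N}h_i^2 .$$

PROOF. Let $W_n$ be the sum in (i), and fix $\theta_0\in I$. Then

$$\max_n\sup_I|W_n|\le\max_n|W_n(\theta_0)|+\int_I\max_n|W_n'(\theta)|\,d\theta .$$

Minkowski's inequality and Lemma A give (i).

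For (ii), set $h_i=0$ for $i>N$ and split the range of $n$ into the blocks $2^{j-1}<n\le2^j$, $j\ge0$. On the $j$th block, Lemma A gives $E\max\bar\xi_n^{\,2}\le8\tau^22^{-j}$. Cauchy's inequality gives

$$\Big(\sum_{i\le2^j}h_i\Big)^2\le2\cdot2^{j/2}\sum_{i\le2^j}i^{1/2}h_i^2 .$$

As in the proof of Hardy's inequality, summation over $j$ yields

$$16\tau^2\sum_ii^{1/2}h_i^2\sum_{j:\,2^j\ge i}2^{-j/2}\le K\tau^2\sum_ih_i^2.\qquad∎$$

In the next two lemmas we assume that $\varepsilon_i\le1/2$ for every $i$. For a regular point $x$, write

$$Y_i=c_iR(x)r_i+Z_i,\qquad r_i=\frac{t_i(X_i)R(X_i)}{c_iR(x)}.$$

Since $\omega(\theta r)\le K(\omega(r)+|\theta-1|)$ when $|\theta-1|\le1/2$, condition (5) gives, for all large $k$ and all $i$,

$$P\{X_i\in A_k(x)\}\asymp2^{-kd},\qquad E\big[1\{X_i\in A_k(x)\}\,\omega(r_i)\big]\le K2^{-kd}(\eta_k(x)+\varepsilon_i).\tag{20}$$

In particular, $r_i>0$ almost surely on $\{X_i\in A_k(x)\}$.

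**LEMMA 3.** *Let (3) hold and let $z$ be regular. There are constants $0<a_1<a_2$ and, for all large $k$, events $F_k$ with $P(F_k)\le4\cdot2^{-\alpha k}$, such that outside $F_k$, for every $n$,*

$$J_n\le a_12^{(\alpha+d)k}\ \Rightarrow\ \hat k_n<k,\qquad J_n\ge a_22^{(\alpha+d)k}\ \Rightarrow\ \hat k_n\ge k.\tag{21}$$

PROOF. Changing the sign of all responses if necessary, assume $R(z)>0$. By (12) and (18)–(20), $EU_{nk}\le K2^{-kd}J_n$. For large $k$, the event

$$\{X_i\in A_k(z),\ \ \omega(R(X_i)/R(z))\le1,\ \ |Z_i|\le2\sigma\}$$

has probability at least $2^{-kd}/K$, and on it $|Y_i|\le Kc_i$. Hence $EU_{nk}\asymp2^{-kd}J_n$. The summands of $U_{nk}$ lie in $[0,1]$, so $\operatorname{var}U_{nk}\le EU_{nk}$.

Choose $a_1,a_2$ so that the two premises in (21) imply $EU_{nk}\le2^{\alpha k-1}$ and $EU_{nk}\ge2^{\alpha k+1}$, respectively. Apply Chebyshev's inequality at the last $n$ satisfying the first premise and at the first $n$ satisfying the second. In each case, $U_{nk}$ is on the wrong side of $2^{\alpha k}$ with probability at most $2\cdot2^{-\alpha k}$.

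The other values of $n$ are covered because $U_{nk}$ is nondecreasing in $n$. Since it is nonincreasing in $k$, we have $\hat k_n\ge k$ if and only if $U_{nk}\ge2^{\alpha k}$. ∎

Define the unknown function $M_n(v)=\sum_{i\le n}\psi(vc_i)$. It is odd, continuous and strictly increasing.

**LEMMA 4.** *Let (3) hold, let $x,z$ be regular, and let $0<\delta<1$. With probability one, the following holds for all large $n$, with $k=\hat k_n$. For every $\lambda$ with $k^{-3}\le|\lambda|\le k^{-1}$, there is $\delta'\in(-\delta,\delta)$ such that*

$$n\hat m_{nk}(x;\psi_\lambda)=M_n\big((1+\delta')\lambda R(x)\big).$$

PROOF. By oddness, assume $\lambda>0$ and $R(x)>0$. Put $v_i=\lambda c_iR(x)$ and $S_n=\sum_{i\le n}s(v_i)$. By (10),

$$\big|M_n((1\pm\delta)\lambda R(x))-M_n(\lambda R(x))\big|\ge\delta S_n/K .$$

Let

$$N_k=\{n:\ a_12^{(\alpha+d)k}<J_n<a_22^{(\alpha+d)(k+1)}\}.$$

By Lemma 3 and the Borel–Cantelli lemma, almost surely $\hat k_n\to\infty$ and $n\in N_{\hat k_n}$ for large $n$. It therefore suffices to prove that, almost surely,

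$$\big[M_n(\lambda R(x))-n\hat m_{nk}(x;\psi_\lambda)\big]/S_n\to0\tag{22}$$

as $k\to\infty$, uniformly in $n\in N_k$ and $k^{-3}\le\lambda\le k^{-1}$. Suprema below are over this range.

From $c_i\ge1$, (11) and (13),

$$L^{-2}(v_i)\le\frac K\lambda s(v_i),\qquad \frac1{KL(c_i)}\le\frac1{L(v_i)}\le\frac{K\log k}{L(c_i)}.\tag{23}$$

Hence

$$S_n\ge k^{-3}2^{(\alpha+d)k}/K.\tag{24}$$

Apply (8) with $\chi=\psi_\lambda$ and $\mu_i=\psi(v_i)$.

For the first term of (8), condition on $X_i$ and note that $\lambda Y_i=v_ir_i+\lambda Z_i$. By (6), (17), (19), (20) and (23), its modulus is at most

$$K\sum_{i\le n}\big[(\eta_k(x)+\varepsilon_i)s(v_i)+\lambda^2L^{-2}(v_i)\big]\le K(\eta_k(x)+k^{-1})S_n+K\sum_{i\le n}\varepsilon_is(v_i).$$

As $s$ is bounded, the last sum is at most $Km+S_n\sup_{i>m}\varepsilon_i$ for every $m$. By (24), the first term is uniformly $o(S_n)$.

For the second term, use Lemma 2(i) with $\theta=\log\lambda$, $\zeta_i(\theta)=Q_i\varphi(e^\theta Y_i)$ and $|I|=2\log k$. By (12), $|\zeta_i'|\le K|\zeta_i|$. By (18)–(20) and (23), we may take $w_i=K2^{kd}(\log k)^2L^{-2}(c_i)$.

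For the third term, $0\le\pi/2-\mu_i\le K(\log k)/L(c_i)$. Use Lemma 2(ii) with $\xi_i=Q_i-EQ_i$, $h_i=1/L(c_i)$ and $\tau^2\le K2^{kd}$.

Thus each of these two terms has expected squared supremum at most $K(\log k)^42^{(\alpha+2d)k}$. After division of the term by $S_n$, this bound becomes

$$Kk^6(\log k)^42^{-\alpha k},$$

which is summable in $k$. Both terms are therefore almost surely uniformly $o(S_n)$.

Finally, $|E\hat f_{nk}(x)-f(x)|\le K\eta_k(x)$. Since $n\ge J_n$, Lemma A gives

$$E\sup\big(\hat f_{nk}(x)-E\hat f_{nk}(x)\big)^2\le K2^{-\alpha k}.$$

Hence $\hat f_{nk}(x)\to f(x)>0$ uniformly, almost surely. This proves (22). ∎

**THEOREM 1.** *Let (3) and (4) hold. Then, for every pair of regular points $x,z$,*

$$\hat\rho_n(x,z)\to R(x)/R(z)$$

*with probability one.*

PROOF. Assume first that all $\varepsilon_i\le1/2$. Put $\rho_0=R(x)/R(z)$ and fix $0<\delta<1$. Apply Lemma 4 to the pairs $(x,z)$ and $(z,z)$. For large $n$, equation (15) becomes

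$$M_n\big(k^{-2}(1+\delta_1)\rho R(z)\big)=M_n\big(k^{-2}(1+\delta_2)R(x)\big),\qquad|\delta_1|,|\delta_2|<\delta,$$

where $\delta_1$ may depend on $\rho$. Since $M_n$ is strictly increasing, every solution satisfies

$$\frac{1-\delta}{1+\delta}<\frac\rho{\rho_0}<\frac{1+\delta}{1-\delta}.$$

For large $k$, the corresponding closed interval of $\rho$ lies in the range allowed in (15). The difference of the two sides of (15) is continuous in $\rho$ and has opposite signs at the endpoints. A solution therefore exists. Letting $\delta\to0$ along a sequence proves the assertion.

In general, replace $t_i$ by $c_i$ at the finitely many indices with $\varepsilon_i>1/2$. Almost surely, the corresponding inputs lie outside $A_k(x)\cup A_k(z)$ for all large $k$. Since $\hat k_n\to\infty$ in the modified model, the original and modified estimates eventually coincide. ∎

**THEOREM 2.** *Let (3) and (4) hold, let $c_n\to\infty$, and suppose that $X_1$ is almost surely a regular point. Then*

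$$\hat R_n(x)/R_n(x)\to1$$

*in probability at every regular point $x$.*

PROOF. For large $n$, almost surely,

$$\frac{\hat R_n(x)}{R_n(x)}=\frac{c_n}{t_n(x)}\cdot\Big[\frac{t_n(X_n)}{c_n}+\frac{Z_n}{c_nR(X_n)}\Big]\cdot\frac{\hat\rho_{n-1}(x,X_n)R(X_n)}{R(x)}.$$

The first two factors tend to one in probability by (4), since the law of $Z_n/R(X_n)$ is fixed. The input $X_n$ is independent of the earlier observations. Conditioning on $X_n=z$, we obtain the same limit for the third factor from Theorem 1 and dominated convergence. ∎

## 4. Necessity of the condition

A single gain sequence cannot be an obstacle, since an estimate could be designed for it. Necessity is therefore stated for growth classes. Given $b_n\ge1$, let $\mathcal C(b)$ consist of all sequences $c_n\ge1$ such that

$$\log(c_n/b_n)=o(L(b_n)).$$

For $b_n\to\infty$ this means $c_n=b_n^{1+o(1)}$. By (13), $L(c_n)/L(b_n)\to1$, so (3) holds for every member of the class or for none.

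In this section $t_n\equiv c_n$. The density $f$ and the noise law may be known, and the noise may vanish. The following argument is in the manner of Kakutani [13] and Shepp [17]. It uses the least informative density on an interval; see Bickel [1].

**LEMMA 5.** *Let $V_i$ be i.i.d. with density $w(v)=2\sin^2\pi v$ on $[0,1]$, independent of the inputs and the noise. Put $c_i=b_ie^{u_iV_i}$, where $b_i,u_i>0$. For positive functions $R^0,R^1$, let $P_n^0,P_n^1$ be the resulting laws of the first $n$ observations. Their total variation distance is at most*

$$\pi\Big\{E\log^2\frac{R^1(X_1)}{R^0(X_1)}\ \sum_{i=1}^nu_i^{-2}\Big\}^{1/2}.\tag{25}$$

PROOF. Under $P_n^j$ we have $Y_i=b_ie^{u_iW_i}+Z_i$, where $W_i=V_i+u_i^{-1}\log R^j(X_i)$. It is enough to compare the two laws of $(X_i,W_i)_{i\le n}$. Extended by zero, $\sqrt w$ is absolutely continuous on the line and $\int((\sqrt w)')^2=\pi^2$. Hence

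$$\int\big(\sqrt{w(v-t)}-\sqrt{w(v)}\big)^2dv\le\pi^2t^2 .$$

Take $t=u_i^{-1}\log(R^1(y)/R^0(y))$, integrate against $f(y)\,dy$, and apply Lemma B. ∎

**THEOREM 3.** *Let $b_n\ge1$ and $\sum L^{-2}(b_n)<\infty$. Let $R^0,R^1$ be positive, with*

$$E\log^2\frac{R^1(X_1)}{R^0(X_1)}<\infty,\qquad \frac{R^0(x)}{R^0(z)}\ne\frac{R^1(x)}{R^1(z)}.$$

*No estimate converges in probability to $R(x)/R(z)$ for both $R=R^0,R^1$ and all gains in $\mathcal C(b)$. Nor is there an estimate $R_n^*$ such that $R_n^*/R_n\to1$ in probability at $x$ and $z$ in all these models.*

PROOF. Put $\tau_n=\sum_{i\ge n}L^{-2}(b_i)$ and $u_n=AL(b_n)\tau_n^{1/4}$. Then $u_n=o(L(b_n))$, so every realization of the gains in Lemma 5 belongs to $\mathcal C(b)$. Moreover,

$$\sum_nu_n^{-2}=A^{-2}\sum_n\frac{\tau_n-\tau_{n+1}}{\sqrt{\tau_n}}\le2A^{-2}\sqrt{\tau_1}.$$

For large $A$, the bound (25) is at most $1/2$ for all $n$.

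An estimate consistent for every gain sequence in the class would, by dominated convergence, be consistent under both $P_n^0$ and $P_n^1$. The total variation distance would then tend to one, a contradiction. The second assertion follows by considering $R_n^*(x)/R_n^*(z)$. ∎

Theorems 1–3 combine into the following criterion.

**THEOREM 4.** *Let $b_n\ge1$, and let $f$ be continuous and positive at two distinct points $x,z$. An estimate of $R(x)/R(z)$, consistent for all positive continuous $R$ and all gains in $\mathcal C(b)$, exists if and only if*

$$\sum_{n=1}^\infty\frac1{\log^2(e+b_n)}=\infty .$$

*If $b_n\to\infty$, the same condition is necessary and sufficient for tracking $R_n$ at $x$ and $z$ with relative error vanishing in probability. Whenever the condition holds, the respective task is solved by (15) or (16), neither of which depends on $\{b_n\}$.*

## 5. The rate of convergence

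We keep $t_n\equiv c_n$. Fix $\beta>0$ and $D>1$. Let $\ell$ be the largest integer smaller than $\beta$, and put $\alpha=2\beta$ and $\gamma=\beta/(2\beta+d)$.

Call a function $\beta$-smooth with constant $D$ if its partial derivatives of orders $0,\dots,\ell$ are bounded by $D$, and those of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $D$. Let $\mathcal H$ consist of all such functions $R$ with $R\ge1/D$. Assume that $f$ is $\beta$-smooth with some constant, and positive at two fixed points $x\ne z$. Constants in this section do not depend on $R\in\mathcal H$.

We distinguish two cases.

(A) The noise law is known and $E|Z_1|^{\ell+2}<\infty$. Let $Z'$ be an independent copy of $Z_1$, and put $\Delta_n=0$.

(B) The noise law is unknown. Put $Z'=0$ and $\Delta_n=J_n^{-1}\sum_{i\le n}c_i^{-2}$.

Define $\chi_{\lambda,\nu}(y)=E\psi(\lambda y+\nu Z')$. With $k=\hat k_n$, let $\tilde\rho_n$ be the smallest minimizer on $I=[D^{-2},D^2]$ of $|T_n(\rho)|$, where

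$$T_n(\rho)=n\big[\hat m_{nk}(z;\chi_{\rho,1})-\hat m_{nk}(x;\chi_{1,\rho})\big].\tag{26}$$

If this is undefined, put $\tilde\rho_n=1$. In case (A), the variable $Z'$ equalizes the noise laws in the two terms. Adding noise of a known law is a familiar device in measurement error problems; see Cook and Stefanski [3].

**THEOREM 5.** *In either case, for every $\epsilon>0$ there is $C$ such that*

$$P\big\{|\tilde\rho_n-R(x)/R(z)|>C(J_n^{-\gamma}+\Delta_n)\big\}\le\epsilon$$

*for all $n$, all $R\in\mathcal H$ and all gains $c_i\ge1$. If $c_i\ge i^{1/4}$ for all $i$, then $\Delta_n\le KJ_n^{-\gamma}$.*

PROOF. Both $\tilde\rho_n$ and $\rho_0=R(x)/R(z)$ lie in $I$, so we may assume that $J_n$ exceeds a large constant. Gains after time $n$ are irrelevant and may be set equal to one. Then Lemma 3 applies, and its constants are uniform over $\mathcal H$, since $\eta_k(z)\le K2^{-k\min(\beta,1)}$.

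Thus, with probability at least $1-\epsilon/2$, the level $\hat k_n$ is one of at most $K$ nonrandom integers satisfying

$$2^{(2\beta+d)k}\asymp J_n.\tag{27}$$

It suffices to treat each such $k$ separately.

Put $\xi_\rho=\rho Z_1+Z'$ in case (A) and $\xi_\rho=0$ in case (B). Define

$$\Psi_\rho(v)=E\psi(v+\xi_\rho),\qquad G_\rho(r)=\sum_{i\le n}\Psi_\rho(c_ir).$$

For $\rho\in I$ and $D^{-3}\le r\le D^3$, we claim that

$$G_\rho'(r)\ge J_n/K,\qquad |G_\rho^{(j)}(r)|\le KJ_n\quad(1\le j\le\ell+1).\tag{28}$$

The lower bound follows from (10), since $|\xi_\rho|\le K$ with probability at least $1/2$. For the upper bound, (10) and Markov's inequality give

$$c_i^j|\Psi_\rho^{(j)}(c_ir)|\le KL^{-2}(c_i)+Kc_i^jP\{|\xi_\rho|>c_ir/2\}\le KL^{-2}(c_i)+K/c_i\le KL^{-2}(c_i).$$

Let $(y_0,\lambda,\nu)$ be either $(z,\rho,1)$ or $(x,1,\rho)$. In case (A), $\lambda Z_1+\nu Z'$ has the law of $\xi_\rho$ for both choices, and so

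$$E\{\chi_{\lambda,\nu}(Y_i)\mid X_i=y\}=\Psi_\rho(\lambda c_iR(y)).$$

In case (B), this holds up to an error of at most $Kc_i^{-2}$, by (17) with $r=1$.

Apply (8) at $y_0$ with $\chi=\chi_{\lambda,\nu}$ and $\mu_i=\Psi_\rho(\lambda c_iR(y_0))$. Up to an error of at most $KJ_n\Delta_n$, its first term is $\int Q_k(y_0,y)F(y)\,dy$, where

$$F(y)=\big[G_\rho(\lambda R(y_0))-G_\rho(\lambda R(y))\big]f(y).$$

By (28), $F$ is $\beta$-smooth with constant $KJ_n$, and $F(y_0)=0$. Taylor's formula and (6) bound the integral by $KJ_n2^{-k\beta}$.

For the second term, put $u=\lambda Y_i+\nu Z'$. By (12),

$$(|Y_i|+|Z'|)\psi'(u)\le K(1+|Z'|)(1+|u|)\psi'(u)\le K(1+|Z'|)\varphi(u).$$

Let $E'$ denote expectation over $Z'$ alone. Cauchy's inequality now gives

$$\zeta_i^2(\rho)+\zeta_i'(\rho)^2\le KQ_i^2\,E'\varphi^2(u).$$

By (18), Lemma 2(i) applies with $w_i=K2^{kd}L^{-2}(c_i)$. Inequality (18) also gives $0\le\pi/2-\mu_i\le K/L(c_i)$, so Lemma 2(ii) applies to the third term. Both terms therefore have expected squared supremum over $\rho\in I$ at most

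$$K2^{kd}J_n\asymp J_n^22^{-2k\beta}.$$

Finally, $E(\hat f_{nk}(y_0)-f(y_0))^2\le K2^{-2k\beta}$, because $n\ge J_n$. Combining the bounds at $x$ and $z$, we obtain

$$\sup_{\rho\in I}\big|T_n(\rho)-[G_\rho(\rho R(z))-G_\rho(R(x))]\big|=O_P\big(J_n(J_n^{-\gamma}+\Delta_n)\big),$$

uniformly in $R$ and the gains. The bracket vanishes at $\rho_0$, and by (28) its modulus is at least $J_n|\rho-\rho_0|/K$. Since $|T_n(\tilde\rho_n)|\le|T_n(\rho_0)|$, the first assertion follows.

If $c_i\ge i^{1/4}$, then $\gamma<1/2$ and $i\ge J_i$ imply

$$c_i^{-2}\le Kc_i^{-4\gamma}L^{-2}(c_i)\le KJ_i^{-\gamma}(J_i-J_{i-1}),$$

where $J_0=0$. The sum over $i\le n$ is at most $KJ_n^{1-\gamma}$. ∎

The rate $J_n^{-\gamma}$ cannot be improved near any gain sequence. The proof combines Lemma 5 with the usual two-point construction; see Stone [18].

**THEOREM 6.** *For $0<\delta\le1$ there is $\kappa>0$ with the following property. For any noise law, any numbers $b_i\ge1$ with $J=\sum_{i\le n}L^{-2}(b_i)\ge1$, and any estimate $\rho_n^*$,*

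$$\sup P\big\{|\rho_n^*-R(x)/R(z)|\ge\kappa J^{-\gamma}\big\}\ge1/4 .$$

*The supremum is over $R\in\mathcal H$ and $b_i\le c_i\le b_i(e+b_i)^\delta$. All these gains satisfy $J/4\le J_n\le J$.*

PROOF. The last statement follows from (13). Take a smooth function $0\le g\le1$ with $g(0)=1$, vanishing for $|y|\ge|x-z|/2$. Put

$$h=J^{-1/(2\beta+d)},\qquad R^0=1,\qquad R^1(y)=1+2\kappa h^\beta g((y-x)/h).$$

For small $\kappa$, both functions belong to $\mathcal H$, and $E\log^2R^1(X_1)\le K\kappa^2/J$. Apply Lemma 5 with $u_i=\delta L(b_i)$. The gains lie in the stated range, and (25) is at most $K\kappa/\delta\le1/2$ for small $\kappa$.

The two values of $R(x)/R(z)$ differ by $2\kappa J^{-\gamma}$. Hence the two error probabilities, averaged over the gains, sum to at least $1/2$. ∎

The optimal rate is thus determined for all gains $c_i\ge1$ in case (A), and for $c_i\ge i^{1/4}$ in case (B). For an unknown noise law and smaller gains, Theorem 1 gives consistency under (3), but we have not determined the optimal rate.

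## 6. Examples

*Power gains.* The example of [9] has $t_n(x)=(1+a(x)/n)n^q$ with $a$ bounded. It satisfies (3) and (4) for every $q\ge0$.

Now let $t_n\equiv c_n$ jump arbitrarily within $n^p\le c_n\le2n^q$, where $0<p<q$. Then $J_n\asymp n/\log^2n$. Under the assumptions of Section 5, the minimax rate for the shape is

$$\big(n^{-1}\log^2n\big)^{\beta/(2\beta+d)}.$$

This holds in case (A), and in case (B) if $p\ge1/4$. For the lower bound, take $b_i=i^p$ and a small $\delta$ in Theorem 6. Although the signal tends to infinity, the rate is slower than in stationary regression.

*Rapidly growing gains.* Let $\log b_n=n^{1/2}(\log n)^a$ for $n\ge2$. By Theorem 4, the shape can be estimated and the regression tracked throughout $\mathcal C(b)$ exactly when $a\le1/2$.

*Rare moderate gains.* Suppose $c_{n_j}\le\exp\sqrt j$ at some times $n_1<n_2<\cdots$. Then (3) holds, however sparse these times are and however large the other gains are. The estimate does not need to know the times.

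*Gains approaching zero.* In (4), the condition $c_n\ge1$ cannot be replaced by $c_n>0$. Take $u_i=Ai$ and $b_i=e^{-u_i}$ in Lemma 5. All gains lie in $(0,1]$, so (3) holds. For large $A$, the proof of Theorem 3 nevertheless excludes a consistent estimate, even without noise.

*Gains of varying sign.* If the noise law is unknown, $c_n\ge1$ cannot be replaced by $1\le|c_n|\le3$, even for positive $R$. Let $B,B_0,B_1,\dots$ be independent and equal to $\pm2$ with equal probabilities. Put $S_\theta=\sum_{j\ge0}\theta^jB_j$. For $0<\theta\le1/3$ we have $1\le|S_\theta|\le3$, and $S_\theta$ has the law of $B+\theta S_\theta$.

Let $\{\theta,\theta'\}=\{1/3,1/4\}$. Take $R=1$ on a half-space and $R=\theta$ elsewhere. Draw the gains independently from the law of $S_\theta$, and let the noise have the law of $\theta'S_{\theta'}$. On the two regions, the response is distributed as

$$B+\theta S_\theta+\theta'S_{\theta'}\qquad\text{and}\qquad\theta S_\theta+\theta'S_{\theta'},$$

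with independent summands. Exchanging $\theta$ and $\theta'$ changes the shape but leaves the law of the observations unchanged. By dominated convergence, no estimate is consistent for every realization of the gains in both models.
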